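# An Inverse Log-Squared Load Margin for Detuned High-Gain (λ−ω) Virtual Oscillator Control in Networks of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angle feedback in (λ−ω) virtual oscillator control (VOC) ties every converter to a common clock. We determine how strong this tie must be. We study a variant of the controller on a balanced network with capacitor and line dynamics, started from a flat nominal state. Its load margin is the largest bound on time-varying active and reactive load deviations under which all voltages and line angles stay within a small fixed tolerance. Let $\Lambda$ be the smaller of the network diameter and the inverse angle gain. We assume at most quadratic volume growth, circuit parameters in a fixed range, a feedback rotation uniformly detuned from the line impedance angles, and a voltage-loop gain above a constant times $(1+\log\Lambda)^2$. On every such network, the margin has the exact order $(1+\log\Lambda)^{-2}$. In this regime, a size-independent margin $\delta$ requires angle feedback, and the threshold gain is $\exp(-\Theta(\delta^{-1/2}))$. On rings and for small tolerances, no fixed smooth controller with stable internal dynamics and nondegenerate droop improves the logarithmic rate.

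## I. INTRODUCTION

A grid supplied by converters must hold together many small units whose loads never settle. One remedy is to give each unit an absolute angle reference. This makes the grid depend on a shared clock, so it matters whether the reference is needed and how weakly it can be applied.

*a) Literature:* Jouini, Tegling and Sun [1] introduced (λ−ω) VOC to understand how absolute angles affect transient stability. They took the oscillator from reaction-diffusion theory [2], made its frequency depend on the angle error, and studied a reduced model with small angle gain and nominal loads. For linearized lossless networks, angular droop gives a size-independent variance bound that is inversely proportional to the angle gain [3]. This reflects a general gap between absolute and relative feedback [4], [5].

Dispatchable VOC (d-VOC) needs no clock. It is almost globally stable for consistent setpoints under conditions involving the algebraic connectivity [6], [7]. Passivity gives decentralized conditions when a stiff grid is present [8]. For a given swing-equation network, admissible disturbance bounds can be computed by optimization [9]. These results do not determine how the nonlinear margin scales with network size and angle gain.

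Two other lines of work are relevant. Non-odd phase coupling helps oscillator lattices with constant frequency disorder to entrain [10], [11]. Closest to our result, Khanin, Khmelev and Sobolevskii [12] studied the inviscid Hamilton–Jacobi equation on $\mathbb R^d$ with a bounded time-dependent potential. For a quadratic Hamiltonian, they proved that minimizers can reach speeds of order $\log T$ in time $T$, and no more. The logarithmic mechanism and the idea of a moving potential are theirs. Their proofs use straight-line minimizers and an explicit action, neither of which is available on an irregular graph with diffusion.

*b) Contributions:* First, we prove a lower bound of order $(1+\log\Lambda)^{-2}$ on the load margin of the full-order closed loop, valid for all time. It holds on heterogeneous networks of quadratic growth, with detuned feedback and a sufficiently fast voltage loop. Second, we prove a matching upper bound on each of these networks. The topology therefore enters the order of the margin only through the diameter. Third, on rings with a fast voltage loop, we show that the usual matched rotation needs an angle gain at least of order $\delta^2$ for a size-independent margin $\delta$. Fourth, on rings and for small tolerances, we extend the upper bound to regular controllers of any finite order.

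Section II states the problem and Section III introduces the controller. Section IV contains the main theorem, and Section V treats rings.

*c) Notation:* The network is a connected simple graph with $n\ge2$ buses, incidence matrix $\mathcal B$, distance $d(k,l)$, closed balls $B(k,r)$ and diameter $D$. For an oriented line $e=(k,l)$, let $\nabla_e\theta=\theta_l-\theta_k$. We call these differences *line angles*. The norm $\|\cdot\|$ is the maximum norm, vector inequalities are entrywise, and $\mathrm j^2=-1$.

Positive constants $c$ and $K$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the quantities $K_0,\omega^*,\gamma,\beta_0,\rho$ introduced below.

## II. CONTROL OBJECTIVES

### A. Network model

We use the averaged, balanced model of [1] with heterogeneous parameters and uncertain loads. In complex per-unit coordinates rotating at the nominal frequency $\omega^*>0$,

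$$
\begin{aligned}
C_k\dot v_k&=-(Y_k+y_k(t))v_k-(\mathcal Bi)_k+u_k,\\
L_e\dot i_e&=-Z_ei_e+(\mathcal B^\top v)_e.
\end{aligned}\tag{1}
$$

Here $Y_k=G_k+\mathrm j\omega^*C_k$, $Z_e=R_e+\mathrm j\omega^*L_e$, and $u_k$ is the converter current. The unknown measurable function $y_k(t)\in\mathbb C$ is the deviation of the load admittance. Its rate of change is unrestricted.

**Assumption 1.** There is $K_0$ such that $C_k,R_e,L_e\in[1/K_0,K_0]$ and $|B(k,r)|\le K_0r^2$ for all buses $k$, lines $e$ and radii $r\ge1$.

The growth bound holds whenever buses lie in the plane with bounded density and lines have bounded length. It implies bounded degrees.

### B. Control objectives

The nominal state has $v_k=1$, $i=0$ and all controllers at rest. Fix a tolerance $\rho>0$. A state is *secure* if

$$\big||v_k|-1\big|\le\rho,\qquad |\arg(v_l/v_k)|\le\rho$$

for every bus $k$ and line $(k,l)$.

The *load margin* $\delta^*$ is the supremum of all $\delta$ with the following property: whenever $\|y(t)\|\le\delta$ for all $t$, the solution from the nominal state exists and is secure for all $t\ge0$. Our goal is to find the order of $\delta^*$.

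## III. GRID-FORMING (λ−ω) VOC

### A. Control design

Each converter runs an oscillator $z_k=r_ke^{\mathrm j\theta_k}$, where $\theta_k\in\mathbb R$ is the unwrapped angle relative to the clock:

$$
\begin{aligned}
\dot z_k&=-\big(\lambda(r_k)+\mathrm j\,\omega(\theta_k)\big)z_k+e^{\mathrm j\kappa}(v_k-z_k),\\
u_k&=Y_kv_k+(z_k-v_k)/\epsilon,\\
\lambda(r)&=\gamma(r-1),\qquad \omega(\theta)=\epsilon\alpha\theta.
\end{aligned}\tag{2}
$$

The parameters are the amplitude gain $\gamma>0$, the rotation $\kappa$, the voltage-loop gain $1/\epsilon>0$ and the normalized angle gain $\alpha\in[0,1]$. At rest, $r_k=1$ and $\theta_k=0$.

The functions $\lambda$ and $\omega$ have the form proposed in [1]. There, the oscillator state is the current itself, the angle is wrapped, and the measured voltage passes through a projector built from the reference phasor. That projector uses the clock even at zero angle gain. In (2) the clock enters only through $\alpha$, so $\alpha=0$ is clock-free.

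With $w=(z-v)/\epsilon$ and $\sigma_k=(r_k-1)/\epsilon$, the closed loop is

$$\dot\theta_k=-\epsilon\big[\alpha\theta_k+\operatorname{Im}(e^{\mathrm j\kappa}w_k/z_k)\big],\tag{3a}$$

$$\dot\sigma_k=-\gamma r_k\sigma_k-\operatorname{Re}\big(e^{\mathrm j(\kappa-\theta_k)}w_k\big),\tag{3b}$$

$$\epsilon C_k\dot w_k=-w_k+(\mathcal Bi)_k+y_kv_k+C_k\dot z_k,\tag{3c}$$

$$L_e\dot i_e=-Z_ei_e+(\mathcal B^\top v)_e.\tag{3d}$$

### B. Interpretation of the controller

*a) Droop control:* Define $i^s_e(\theta)=(\mathcal B^\top e^{\mathrm j\theta})_e/Z_e$, $w^s=\mathcal Bi^s$ and the detuning $\beta_e=\arg Z_e-\kappa$. Then

$$H_k(\theta):=-\operatorname{Im}\big(e^{\mathrm j(\kappa-\theta_k)}w^s_k\big)=\sum_{e=\{k,l\}}h_e(\theta_l-\theta_k),$$

where

$$h_e(x)=\frac{\sin(x-\beta_e)+\sin\beta_e}{|Z_e|}.$$

With a prime denoting differentiation in the slow time $\tau=\epsilon t$, consider the droop model

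$$\theta'=H(\theta)-\alpha\theta+f(\tau).\tag{4}$$

It is related to (3) in both directions, uniformly in the network and in time.

**Proposition III.1.** *Let Assumption 1 hold and let $\epsilon\le c$.*

*(a) If $\|y\|\le\delta\le c$, the solution of (3) from the nominal state exists for all time. It satisfies $v=e^{\mathrm j\theta}+O(\epsilon)$ and (4) with $\|f\|\le K(\epsilon+\delta)$.*

*(b) Let $\theta$ solve (4) on $[0,T]$ with $\theta(0)=0$ and $\|f\|\le\delta=O(1)$. Then some load with $\|y\|\le K(\epsilon+\delta)$ steers (3) from the nominal state to a state with $v=e^{\mathrm j\theta(T)}+O(\epsilon)$.*

*Proof.* The maps $i^s,w^s,H$ and their first two derivatives are bounded by $K$.

(a) Consider the maximal interval on which $\|w-w^s(\theta)\|\le1$ and $1/2\le r_k\le2$ for all $k$. There, (3a) and (3b) give $\alpha\|\theta\|+\|\sigma\|\le K$. Hence $\dot\theta$, $\dot z$ and $v-e^{\mathrm j\theta}$ are $O(\epsilon)$. The errors $\tilde i=i-i^s$ and $\tilde w=w-w^s$ start at zero and satisfy

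$$L_e\dot{\tilde i}_e=-Z_e\tilde i_e+O(\epsilon),\qquad \epsilon C_k\dot{\tilde w}_k=-\tilde w_k+(\mathcal B\tilde i)_k+O(\epsilon+\delta).$$

Thus $\tilde i=O(\epsilon)$ and $\tilde w=O(\epsilon+\delta)$. Since also $r_k=1+O(\epsilon)$, the interval is $[0,\infty)$. Substitution into (3a) gives (4).

(b) Equation (4) gives $\alpha\|\theta\|+\|\theta'\|\le K$. Extend $\theta$ by zero to $\tau<0$, and convolve it with a fixed smooth probability density rescaled to $[0,\epsilon]$. The result $\hat\theta$ vanishes for $\tau\le0$ and satisfies

$$\hat\theta=\theta+O(\epsilon),\qquad \hat\theta'=H(\hat\theta)-\alpha\hat\theta+O(\epsilon+\delta),\qquad\hat\theta''=O(1/\epsilon).$$

Prescribe the angles $\hat\theta$ and the amplitudes $\sigma_k=-\operatorname{Re}(e^{\mathrm j(\kappa-\hat\theta_k)}w_k^s(\hat\theta))/\gamma$. Then (3a) and (3b) hold with

$$w_k=-e^{\mathrm j(\hat\theta_k-\kappa)}\big[\dot\sigma_k+\gamma r_k\sigma_k+\mathrm jr_k(\hat\theta_k'+\alpha\hat\theta_k)\big].$$

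This gives $w=w^s+O(\epsilon+\delta)$, $\dot w=O(1)$ and $v=e^{\mathrm j\hat\theta}+O(\epsilon)$. As in (a), equation (3d) gives $i=i^s+O(\epsilon)$. Solving (3c) for $y$ yields $y=O(\epsilon+\delta)$. ∎

*b) Dispatchable VOC:* For $\alpha=0$, (2) is a d-VOC behind a virtual resistor. The tuning of [6], [7] matches $\kappa$ to the line angle, so that $\beta_e=0$ and $h_e$ is odd. We work away from this value.

*c) Waves:* For $\beta_e\in(0,\pi/2)$, the function $h_e$ is increasing and strictly convex near zero. Then (4) is a Hamilton–Jacobi equation on the graph, with $\alpha$ as its discount rate. Wave speed depends on the line angle, so weak loads can focus a long shallow wave into a short steep one. This effect sets the margin.

## IV. STABILITY ANALYSIS

**Assumption 2.** For some $\beta_0>0$, either all $\beta_e$ or all $-\beta_e$ lie in $[\beta_0,\pi/2-\beta_0]$. The tolerance satisfies $\rho<\rho_0:=\beta_0/2$.

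Under Assumption 1, both $\kappa=0$ and $\kappa=\pi/2$ give such a $\beta_0$. Define

$$\Lambda=\min\{D,1/\alpha\},$$

with $1/0=\infty$. The constant $c_0$ in the next condition is fixed by the theorem.

**Condition IV.1.** The voltage loop satisfies $\epsilon\le c_0(1+\log\Lambda)^{-2}$.

**Theorem IV.2.** *Consider (1), (2) under Assumptions 1 and 2. There are $c_0,K>0$, independent of the graph, $\alpha$ and $\epsilon$, such that Condition IV.1 implies*

$$\frac{c_0}{(1+\log\Lambda)^2}\le\delta^*\le\frac{K}{(1+\log\Lambda)^2}.$$

*For every $\epsilon\le c_0$, one has $\delta^*\le K\big(\epsilon+(1+\log\Lambda)^{-2}\big)$.*

Solving these bounds for $\alpha$ gives the required strength of the clock.

**Corollary IV.3.** *Let Assumptions 1 and 2 hold and let $0<\delta\le c$.*

*(a) If $\epsilon\le\delta$ and $\alpha\ge e^{-c/\sqrt\delta}$, then $\delta^*>\delta$ on every network.*

*(b) If $\epsilon\le c\delta$ and $\alpha\le e^{-K/\sqrt\delta}$, then $\delta^*<\delta$ on every network with $D\ge e^{K/\sqrt\delta}$.*

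The proof has four steps.

- **Step 1** shows that a small upper bound on $H$ forces small line angles.
- **Step 2** shows that forcing of size $a^2$ raises the average frequency by at most $Ka$ each time the averaging window is halved.
- **Step 3** constructs forcing that achieves a corresponding gain at every scale, on any admissible graph.
- **Step 4** returns to the full-order model.

In Steps 1–3, all times are slow times.

### Step 1: Comparison and a spatial estimate

Replacing $\theta$ by $-\theta$ if necessary, assume $\beta_e>0$. On $[-\rho_0,\rho_0]$,

$$h_e''/h_e'=\tan(\beta_e-x)\in[b,1/b],\qquad b=\tan\rho_0.$$

In Steps 1–3 and Appendix A, we redefine $h_e$ outside this interval by freezing the ratio at its endpoint values. This leaves (4) unchanged while $\|\nabla\theta\|\le\rho_0$.

The new $h_e$ is $C^2$ and satisfies $h_e''\ge bh_e'>0$. Uniformly in $e$, it is bounded below and tends to $+\infty$ as $x\to+\infty$. Hence any upper bound on $H(\theta)$ bounds the line angles. On bounded intervals, $c\le h_e',h_e''\le K$.

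The mean value theorem gives $H(\theta)-H(\hat\theta)=Q(\theta-\hat\theta)$. The matrix $Q$ has zero row sums, and its off-diagonal entries are nonnegative and supported on the lines. The maximum principle therefore applies. Solutions of (4) with ordered initial values and forcings remain ordered, and any two solutions satisfy

$$\|\theta(\tau)-\hat\theta(\tau)\|\le\|\theta(0)-\hat\theta(0)\|+\min\{\tau,1/\alpha\}\sup\|f-\hat f\|.\tag{5}$$

When $f=0$, applying the maximum principle to $\theta'$ shows that $\|\theta'\|$ is nonincreasing. If also $\alpha=0$, then $\max_kH_k(\theta)$ is nonincreasing.

We also need a propagation bound.

**(F)** *Let $\alpha=0$ and $T\ge1$. Consider two solutions with line angles $O(1)$ and forcings bounded by one. There is a constant $K_1$ such that, if their initial values and forcings agree on $B(k,K_1T)$, then they differ at bus $k$ by $O(1)$ up to time $T$.*

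Indeed, $Q$ then has bounded entries. For large $K$ and $K_1$, the function $K\exp(d(k,m)-K_1(T-\tau))$ of $(m,\tau)$ dominates the initial difference and is a supersolution of the equation for either sign of the difference.

Finally, for bounded $x$ we have $h_e(x)\ge h_e'(0)x+cx^2$. Apply this to both orientations of each line and use Young's inequality. For any real vector $\chi$ and any $\theta$ with line angles $O(1)$, we obtain

$$\sum_k\chi_k^2H_k(\theta)\ge c\sum_{e=(k,l)}(\chi_k^2+\chi_l^2)(\nabla_e\theta)^2-K\sum_e(\nabla_e\chi)^2.\tag{6}$$

**Lemma IV.4.** *There is a constant $E_1\in(0,1]$ such that $H(\theta)\le E_1$ implies $\|\nabla\theta\|\le\rho/2$.*

*Proof.* Fix a bus $k$ and $N\ge2$. We use the logarithmic cutoff familiar from recurrence in two dimensions,

$$\chi_m=\Big(1-\frac{\log(1+d(k,m))}{\log N}\Big)_+.$$

Quadratic growth gives $\sum\chi_m^2\le KN^2$. Summing over dyadic shells gives $\sum(\nabla_e\chi)^2\le K/\log N$. By (6), every line at $k$ satisfies

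$$(\nabla_e\theta)^2\le K(E_1N^2+1/\log N).$$

Choose $N$ large and then $E_1$ small. ∎

### Step 2: Small forcing keeps the angles small

**Proposition IV.5.** *If $\theta(0)=0$ and $\|f\|\le a^2$ with $0<a\le c/(1+\log\Lambda)$, then $\|\nabla\theta(\tau)\|\le\rho/2$ for all $\tau\ge0$.*

*Proof.* Put $F=H(\theta)-\alpha\theta$. By (5), $\alpha\|\theta\|\le a^2\le E_1/2$. By Lemma IV.4, it suffices to show that $\|F\|<E_1/2$ at all times.

Suppose that $\|F\|$ reaches $E_1/2$, and set $f=0$ after the first such time. The modified solution satisfies $\|F\|\le E_1/2$, $\|\nabla\theta\|\le1$ and $\|\theta'\|\le1$ at all times. For this solution, define

$$\Gamma(s)=\sup_{\tau\ge0}\frac{\|\theta(\tau+s)-\theta(\tau)\|}{s}.$$

If $\min\{\tau,1/\alpha\}\le s/a$, applying (5) to $\theta$ and its time shift gives

$$\|\theta(\tau+s)-\theta(\tau)\|\le a^2s+2as\le3as.\tag{7}$$

If $\min\{\tau,1/\alpha\}>s/a$, we claim that

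$$\theta(\tau+s)+\theta(\tau-s)-2\theta(\tau)\ge-Kas.\tag{8}$$

To see this, put $\tau_0=\tau-s/a$. For $0\le t\le s/a$, define

$$\theta^\pm(t)=\theta(\tau_0+(1\pm a)t),\qquad\psi(t)=\theta^+(t)+\theta^-(t)-2\theta(\tau_0+t).$$

For $|x|,|\hat x|\le1$, uniform convexity gives

$$(1+a)h_e(x)+(1-a)h_e(\hat x)-2h_e\Big(\frac{x+\hat x}2\Big)\ge c(x-\hat x)^2-Ka|x-\hat x|\ge-Ka^2.$$

Consequently,

$$\psi'\ge(Q-\alpha)\psi-a\alpha(\theta^+-\theta^-)-Ka^2.$$

Here $\|\theta^+-\theta^-\|\le2s$ and $\alpha s\le a$, so the middle term is $O(a^2)$. Since $\psi(0)=0$, the maximum principle proves (8).

For an increment not covered by (7), apply (8) at $\tau$ and at $\tau+s$. This yields

$$\frac{\theta(\tau+s)-\theta(\tau-s)}2-Kas\le\theta(\tau+s)-\theta(\tau)\le\frac{\theta(\tau+2s)-\theta(\tau)}2+Kas.$$

Together with (7), we obtain

$$\Gamma(s)\le\Gamma(2s)+Ka.\tag{9}$$

For $s\ge\Lambda/a$, we have $\Gamma(s)\le3a$. If $\Lambda=1/\alpha$, this follows from (7). If $\Lambda=D$, note that $\max\theta-\min\theta\le D$, that $\max\theta$ rises at rate at most $2a^2$, and that $\min\theta$ falls at rate at most $2a^2$. Each increment is then at most $D+2a^2s\le3as$ in absolute value.

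Iterating (9) gives $\Gamma(a)\le Ka\log(2\Lambda/a)$. Since $F$ is $K$-Lipschitz in time,

$$\|F\|\le\Gamma(a)+a^2+Ka\le Ka\log(2\Lambda/a).$$

For small $c$ this is less than $E_1/2$, a contradiction. ∎

### Step 3: Forcing of the same order breaks every network

In this step, $\Lambda\le D$ exceeds a large constant and we drop the term $\alpha\theta$ from (4). It is restored in Step 4. Let $S_t$ be the flow of $\theta'=H(\theta)$.

Choose a constant $E_0\ge1$ such that

$$\mathcal P=\{\theta:H(\theta)\le E_0\}$$

contains every $\theta$ with $\|\nabla\theta\|\le2$. The set $\mathcal P$ is invariant under $S_t$, and its elements have line angles $O(1)$.

Let $\varphi^l$ be the entrywise infimum of $\{\theta\in\mathcal P:\theta_l=0\}$. Monotonicity and continuity of $h_e$ give $\varphi^l\in\mathcal P$. By definition,

$$\varphi^l_l=0,\qquad\varphi^l\le-2d(l,\cdot),\qquad\theta\ge\theta_l+\varphi^l\quad\text{for }\theta\in\mathcal P.\tag{10}$$

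Define the *action*

$$A(l,k,s)=-(S_s\varphi^l)_k.$$

It replaces the Lax–Oleinik action used in [12]. The following properties are proved in Appendix A.

**Lemma IV.6.** *Let $\theta\in\mathcal P$ and $s,t\in[0,\Lambda]$.*

*(A1) We have $A(l,k,s)\ge\max\{0,2d(l,k)-E_0s\}$, and $A$ is $K$-Lipschitz in $l$ and $k$.*

*(A2) We have*

$$0\le(S_s\theta)_k-\max_m[\theta_m-A(m,k,s)]\le K\log\Lambda.$$

*In particular,*

$$0\le\min_m[A(l,m,t)+A(m,k,s)]-A(l,k,t+s)\le K\log\Lambda.$$

*(A3) We have $(S_t\theta)_k\ge\theta_k-K(1+\sqrt t)$. In particular, $A(l,k,s+t)\le A(l,k,s)+K(1+\sqrt t)$.*

*(A4) Put $A=A(l,k,s)$. There is a number $I$ with $|I|\le K(A+\log\Lambda)$ such that, for all $|\eta|\le1/2$,*

$$A(l,k,(1+\eta)s)\le A+\eta I+K\eta^2(A+\log\Lambda).$$

Fix $\delta\in[(\log\Lambda)^{-2},1]$. Call a state *reachable* if some forcing $0\le f\le\delta$ leads to it from zero within time $\Lambda$.

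**Proposition IV.7.** *If every reachable state satisfies $\|\nabla\theta\|\le1$, then $\delta\log^2\Lambda\le K$.*

Assume the hypothesis for the rest of this step, and put $M=\Lambda^{2/3}$. A *segment* $(\theta,l,k,s)$ consists of a reachable state, two buses and a duration. Its *density* and *defect* are

$$p=\frac{A(l,k,s)}s,\qquad\Delta=(S_s\theta)_k-\theta_l+A(l,k,s)\ge0.$$

A small defect means that the future angle at $k$ is essentially determined by the present angle at $l$. The next lemma produces such segments by moving a patch of load along a chain of buses.

**Lemma IV.8.** *Let $s\ge\Lambda^{0.9}$, $t\ge0$, $s+t\le\Lambda$ and $N=\lceil s/\sqrt\Lambda\rceil$. Let $\theta$ be reached by time $\Lambda-s$. Suppose that buses $k_0,\dots,k_N,k$ satisfy*

$$\theta_{k_0}-\sum_{\nu=1}^NA(k_{\nu-1},k_\nu,s/N)-A(k_N,k,t)\ge(S_{s+t}\theta)_k-\frac{\delta s}2.\tag{11}$$

*Then there are $\nu\in\{1,\dots,N\}$ and a state $\theta^\nu$, reached in additional time at most $s$, such that the segment $(\theta^\nu,k_\nu,k,s+t-\nu s/N)$ has defect at most $M$.*

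*Proof.* Start at $\theta^0=\theta$. During the $\nu$-th interval of length $s/N$, apply $f=\delta$ on $B(k_\nu,K_1\sqrt\Lambda)$ and $f=0$ elsewhere. Let $\theta^\nu$ be the resulting state, and put $\hat\theta^\nu=S_{s/N}\theta^{\nu-1}$. Using (F) to compare with the uniform forcings $\delta$ and $0$, we get

$$\theta^\nu_{k_\nu}\ge\hat\theta^\nu_{k_\nu}+\delta s/N-K,\tag{12}$$

$$\theta^\nu_m\le\hat\theta^\nu_m+K\quad\text{if }d(m,k_\nu)>2K_1\sqrt\Lambda.\tag{13}$$

Put $s_\nu=s+t-\nu s/N$ and $W_\nu=(S_{s_\nu}\theta^\nu)_k$. Chaining (12) with (A2) and using (11) gives

$$W_N-W_0\ge\delta s/2-KN.$$

Thus $W_\nu-W_{\nu-1}\ge\delta s/(2N)-K$ for some $\nu$. By (A2), there is a bus $m$ with

$$W_\nu\le\theta^\nu_m-A(m,k,s_\nu)+K\log\Lambda,\qquad W_{\nu-1}\ge\hat\theta^\nu_m-A(m,k,s_\nu).$$

Subtracting gives $\theta^\nu_m-\hat\theta^\nu_m\ge\delta\sqrt\Lambda/4-K\log\Lambda$. For large $\Lambda$, (13) forces $d(m,k_\nu)\le2K_1\sqrt\Lambda$.

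The segment $(\theta^\nu,m,k,s_\nu)$ has defect $O(\log\Lambda)$. By (A1), moving its starting bus to $k_\nu$ changes the defect by $O(\sqrt\Lambda)$. ∎

*Proof of Proposition IV.7.* We construct shorter and shorter segments of increasing density.

*The first segment.* Let $s=s_0:=\Lambda/(8E_0)$, and let $l$ be an endpoint of a diameter. By (A3), $A(l,l,2s)\le K\sqrt\Lambda$. By (A1), $A(l,\cdot,2s)$ is $K$-Lipschitz and is at least $\Lambda$ at the other endpoint. For a small constant $c_1$, there is therefore a bus $k$ with

$$c_1\delta s\le A(l,k,2s)\le c_1\delta s+K.$$

If $c_1$ is small enough, (A4) with $\eta=-1/2$ gives $A(l,k,s)\le\delta s/4$. By (A3),

$$NA(l,l,s/N)\le Ks\Lambda^{-1/4}\le\delta s/4.$$

Hence (11) holds with $\theta=0$, $t=s$ and all $k_\nu=l$. Lemma IV.8 gives a segment with duration in $[s_0,2s_0]$ and defect at most $M$. By (A3), its density is at least $c_1\delta/4$.

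*The induction step.* Let $(\theta,l,k,3s)$ be a segment with $s\ge\Lambda^{0.9}$, density $p\ge c_1\delta/4$ and defect $\Delta\le M\log\Lambda$. Write $A=3sp$ and $N=\lceil s/\sqrt\Lambda\rceil$. For buses $k_0,\dots,k_N$, define

$$T(\eta)=A(l,k_0,(1+\eta)s)+\sum_{\nu=1}^NA(k_{\nu-1},k_\nu,s/N)+A(k_N,k,(1-\eta)s).$$

By $N+1$ applications of (A2), these buses can be chosen so that $T(0)\le A+M$. Also, $T(-\eta)\ge A$ by (A2). Applying (A4) to the first and last terms gives

$$T(\eta)+T(-\eta)-2T(0)\le K\eta^2(A+M).$$

Choose $\eta=c_2\sqrt{\delta/p}$, with $c_2$ a sufficiently small constant. Then $\eta\le1/2$ and

$$T(\eta)\le A+\delta s/4+KM\le A+\delta s/2-\Delta.$$

By (A2) and the definition of $\Delta$, inequality (11) holds for the state $S_{(1+\eta)s}\theta$ with $t=(1-\eta)s$. Take $\nu$ and $\theta^\nu$ from Lemma IV.8, and consider the two segments

$$(\theta,\ l,\ k_\nu,\ s+\nu s/N),\qquad(\theta^\nu,\ k_\nu,\ k,\ (2-\eta)s-\nu s/N).$$

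The second has defect at most $M$. By (A2), the first has defect at most

$$(S_{3s}\theta)_k-\theta_l+T(0)\le\Delta+M.$$

Both durations lie in $[s/2,2s]$, and they sum to $(3-\eta)s$. By (A2) and (A3), the two actions sum to at least

$$A(l,k,(3-\eta)s)\ge A-M.$$

One of the segments therefore has density

$$p_{\rm new}\ge p(1+\eta/3)-M/s\ge p+c\sqrt{\delta p}.$$

Since $p\ge c_1\delta/4$, it follows that

$$\sqrt{p_{\rm new}}\ge\sqrt p+c\sqrt\delta.\tag{14}$$

*The iteration.* Repeat this step $\lfloor(\log\Lambda)/20\rfloor$ times. Each step multiplies the duration by a factor in $[1/6,2/3]$ and adds at most $M$ to the defect. Since $(\log6)/20<0.09$, the hypotheses of the step persist for large $\Lambda$. The time spent in a step is at most the current duration, so the total time is at most $7s_0<\Lambda$. By (14), the last segment $(\theta,l,k,s)$ has density

$$p\ge c\delta\log^2\Lambda.$$

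On the other hand, $\|\nabla\theta\|\le1$, (A3) and (A1) give

$$sp=\Delta+\theta_l-(S_s\theta)_k\le\Delta+d(l,k)+K\sqrt\Lambda\le\Delta+\frac{sp+E_0s}2+K\sqrt\Lambda.$$

Hence $p\le E_0+1$, which proves the proposition. ∎

### Step 4: Proof of Theorem IV.2

Let $\epsilon,\delta\le c_0(1+\log\Lambda)^{-2}$. Proposition III.1(a) gives (4) with $\|f\|\le K(\epsilon+\delta)$. For small $c_0$, Proposition IV.5 gives $\|\nabla\theta\|\le\rho/2$, so the redefinition of $h_e$ has no effect. Since $v=e^{\mathrm j\theta}+O(\epsilon)$, the solution is secure. This proves the lower bound.

For the upper bound, first let $\Lambda$ be large. Take $\delta=K_2/\log^2\Lambda$, where $K_2\ge1$ exceeds the constant in Proposition IV.7. Then some solution of $\theta'=H(\theta)+f$, with $\theta(0)=0$ and $0\le f\le\delta$, has a line angle above one by time $\Lambda$. Stop it when a line angle first reaches $\rho_0$ in absolute value.

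Up to that time, $\alpha\|\theta\|\le\alpha\delta\Lambda\le\delta$. The trajectory therefore solves the original equation (4) with forcing $f+\alpha\theta$, which is bounded by $2\delta$. Proposition III.1(b) gives a load of size $K(\epsilon+\delta)$ that produces a voltage angle of at least $\rho_0-K\epsilon>\rho$.

If $\Lambda$ is bounded, move one angle linearly from $0$ to $\rho_0$ in unit time. This requires forcing $O(1)$, so Proposition III.1(b) gives $\delta^*\le K$. In both cases $\delta^*\le K(\epsilon+(1+\log\Lambda)^{-2})$, and Condition IV.1 absorbs the term $\epsilon$. ∎

**Remark 1.** The scope of the theorem is as follows.

1. It concerns security along trajectories from the nominal state. It does not assert almost global convergence.
2. The worst-case loads are coordinated in space and time and use both components of $y_k$. Random loads may be less harmful.
3. The constants are not optimized. Lemma IV.4 gives an $E_1$ that is exponentially small in $\rho^{-2}$, so the theorem does not supply practical design values.
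4. For $\alpha>0$, Condition IV.1 can be met without knowing the network size. For $\alpha=0$, it asks for a voltage-loop gain of order $\log^2D$. We do not know whether a fixed gain attains the same lower bound.

## V. EXAMPLE: RING NETWORKS

We compare designs analytically on a ring of $n\ge3$ identical buses and lines, with parameters $C,Y,L,Z$.

### A. Matched rotation

**Proposition V.1.** *For (2) with $\kappa=\arg Z$, $\rho<1$ and $\epsilon\le c$,*

$$\delta^*\le K(\epsilon+\sqrt\alpha+1/n).$$

*Proof.* Put $\ell=\min\{n/4,\alpha^{-1/2}\}$. If $\ell<2$, moving one angle to $1$ as in Step 4 gives $\delta^*\le K$, which suffices.

Otherwise, fix a smooth function $g$ supported in $[-1,1]$ with $g(x)=x$ on $[0,1/2]$. Label the buses by $-n/2<k\le n/2$ and prescribe

$$\theta_k(\tau)=(\tau/\ell)\,g(k/\ell),\qquad0\le\tau\le\ell^2.$$

Since $h_e$ is odd, $|H_k|$ is at most a constant times the absolute second difference of $\theta$ at $k$. Hence $H(\theta)$, $\theta'$ and $\alpha\theta$ are all $O(1/\ell)$. One line angle reaches $1$, and Proposition III.1(b) completes the proof. ∎

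For $\epsilon\le c\delta$, a margin $\delta$ on all rings thus requires $\alpha\ge c\delta^2$ with matched rotation. With detuned rotation, $\alpha=e^{-c/\sqrt\delta}$ suffices.

### B. Other controllers

Write $v_k=V_ke^{\mathrm j\vartheta_k}$. In a frame attached to $v_k$, consider the controller

$$\dot\xi_k=\Phi(\xi_k,V_k,\dot\vartheta_k)+\alpha\Xi(\xi_k,V_k,\vartheta_k),\qquad u_k=U(\xi_k,V_k)e^{\mathrm j\vartheta_k}.\tag{15}$$

The state $\xi_k$ has any finite dimension, and the smooth maps $\Phi,\Xi,U$ do not depend on $k$, $n$ or $\alpha$. We call (15) *regular* if it has the following properties.

1. **Stable internal dynamics.** There is a rest state $\xi^*$ with $\Phi(\xi^*,1,0)=0$ and $U(\xi^*,1)=Y$, at which $\partial\Phi/\partial\xi$ is Hurwitz. Let $\xi^s(V,\Omega)$ be the nearby zero of $\Phi(\cdot,V,\Omega)$.
2. **Nondegenerate droop.** The exported current $\mathcal I(V,\Omega)=U(\xi^s(V,\Omega),V)-(Y+\mathrm j\Omega C)V$ has a nonsingular real Jacobian at $(1,0)$.
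3. **At most linear angle feedback.** We have $\Xi(\xi^*,1,0)=0$, and $\|\Xi\|\le K(1+|\vartheta|)$ for $(\xi,V)$ near $(\xi^*,1)$.

In this subsection and Appendix B, constants may also depend on the controller and on the number $P$ below.

**Theorem V.2.** *For every regular controller there are $\rho_1,K>0$ such that, on every ring with $\Lambda\ge K$ and for every $\rho\le\rho_1$,*

$$\delta^*\le K/\log^2\Lambda.$$

The proof uses an explicit focusing wave, constructed in Appendix B. No convexity is needed.

**Lemma V.3.** *Let $P>0$, and let $\Omega$ be smooth on $[-2P,2P]$ with $\Omega(0)=0$. For small $a>0$, there is a smooth function $\Theta(x,t)$ such that*

$$|\Theta_x|\le2P,\qquad\Theta_t=\Omega(\Theta_x)+O(a^2),\qquad\Theta(x,0)=Px\ \text{ for }|x|\le1.$$

*Its second derivatives are $O(a^2)$. It is bounded by $e^{K/a}$ and supported in $|x|,|t|\le e^{K/a}$.*

*Proof of Theorem V.2.* By property 2 and the implicit function theorem, the plane-wave equation

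$$\mathcal I(V,\Omega)=\frac{2(1-\cos q)V}{Z+\mathrm j\Omega L}\tag{16}$$

has a smooth solution $V(q),\Omega(q)$ for $|q|\le2P$, with $P$ small, $V(0)=1$ and $\Omega(0)=0$.

Apply Lemma V.3 with $a=K_3/\log\Lambda$. If $K_3$ and then $\Lambda$ are large, the spatial support fits inside the ring and $\alpha(1+|\Theta|)\le a^2$. Starting at a time before the support, prescribe

$$v_k(t)=V(q_k)e^{\mathrm j\Theta(k,t)},\qquad q_k=\Theta_x(k,t).$$

Then $\dot q_k$, $q_{k+1}-q_k$, $\dot\vartheta_k-\Omega(q_k)$ and $v_{k+1}-e^{\mathrm jq_k}v_k$ are all $O(a^2)$.

The error $\tilde\xi_k=\xi_k-\xi^s(V(q_k),\Omega(q_k))$ starts at zero and satisfies

$$\dot{\tilde\xi}_k=\frac{\partial\Phi}{\partial\xi}(\xi^*,1,0)\,\tilde\xi_k+O\big((P+\|\tilde\xi_k\|)\|\tilde\xi_k\|\big)+O(a^2),$$

where the first implied constant is independent of small $P$. For small $P$ and $a$, a quadratic Lyapunov function gives $\tilde\xi_k=O(a^2)$.

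The current from $k$ to $k+1$ differs from

$$\frac{(1-e^{\mathrm jq_k})v_k}{Z+\mathrm j\Omega(q_k)L}$$

by an error that starts at zero and obeys $L\dot{\tilde i}=-Z\tilde i+O(a^2)$. This error is also $O(a^2)$.

Now solve the capacitor equation in (1) for $y_k$. The leading terms cancel by (16), leaving $y_k=O(a^2)$. At $t=0$, one line angle equals $P$. The theorem follows with $\rho_1=P/2$. ∎

## VI. CONCLUSION

For detuned (λ−ω) VOC with a sufficiently fast voltage loop, the margin against time-varying loads has order $(1+\log\min\{D,1/\alpha\})^{-2}$ on every network satisfying our growth and parameter bounds. In this setting, the angle feedback proposed in [1] is necessary for a size-independent margin, and an exponentially small gain provides it. Heavily loaded nominal states, random loads and clock-free operation with a fixed voltage-loop gain are not covered by our lower bound.

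## APPENDIX

### A. Proof of Lemma IV.6

**(A1).** Use (10), $S_s\varphi^l\le0$ and $S_s\varphi^l\le\varphi^l+E_0s$. Lipschitz continuity in $k$ follows from $S_s\varphi^l\in\mathcal P$. By (10), $\|\varphi^l-\varphi^m\|\le Kd(l,m)$, so (5) gives Lipschitz continuity in $l$.

**(A2).** The lower bound follows from (10) and comparison. For the upper bound, let $B=B(k,K_1\Lambda)$ and $\theta^l(t)=\theta_l+S_t\varphi^l$. Define, entrywise,

$$\bar\theta(t)=\frac1b\log\sum_{l\in B}e^{b\theta^l(t)}.$$

Fix a bus $m$, and put $\pi_l=e^{b(\theta^l_m-\bar\theta_m)}$. These weights sum to one. For every neighbor $m'$,

$$e^{b(\bar\theta_{m'}-\bar\theta_m)}=\sum_l\pi_le^{b(\theta^l_{m'}-\theta^l_m)}.$$

The function $x\mapsto h_e(b^{-1}\log x)$ is convex because $h_e''\ge bh_e'$. Jensen's inequality gives

$$H_m(\bar\theta)\le\sum_l\pi_lH_m(\theta^l)=\bar\theta_m'.$$

Thus $\bar\theta$ is a supersolution. Initially it dominates $\theta^B=\max_{l\in B}(\theta_l+\varphi^l)$, which has bounded line angles and equals $\theta$ on $B$. By (F) and comparison,

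$$(S_s\theta)_k\le(S_s\theta^B)_k+K\le\max_l[\theta_l-A(l,k,s)]+b^{-1}\log|B|+K.$$

Quadratic growth gives $\log|B|\le K\log\Lambda$. The second assertion is the case $\theta=S_t\varphi^l$.

**(A3).** For $t\le1$, use $H\ge-K$. Otherwise, put $r=\sqrt t$ and $\chi_m=(1-d(k,m)/r)_+$. Quadratic growth gives $\sum(\nabla_e\chi)^2\le K$. Some shortest path from $k$ has length at least $D/2\ge r/2$, so $\sum\chi_m^2\ge r/8$.

By (6), the $\chi^2$-weighted mean of the solution decreases at rate at most $K/r$. This mean is within $Kr$ of the value at $k$. Hence

$$(S_t\theta)_k\ge\theta_k-Kr-Kt/r\ge\theta_k-K\sqrt t.$$

The second assertion is the case $\theta=S_s\varphi^l$.

**(A4).** We use the adjoint method of Evans [13] together with an entropy estimate. Let $\theta(t)=S_t\varphi^l$, and let $Q(t)$ be the Jacobian of $H$ at $\theta(t)$. Solve $\mu'=-Q^\top\mu$ backward from the unit mass at bus $k$ at time $s$. For $t<s$, $\mu(t)$ is a positive probability vector.

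For a line $e=(m,m')$, put

$$x_e=\nabla_e\theta,\qquad\bar\mu_e=\mu_m+\mu_{m'},\qquad J_e=\mu_mh_e'(x_e)-\mu_{m'}h_e'(-x_e).$$

Then $\mu^\top Q\psi=\sum_eJ_e\nabla_e\psi$ for every vector $\psi$. Uniform convexity gives

$$(\mu^\top\theta)'=\mu^\top(H(\theta)-Q\theta)\le-c\sum_e\bar\mu_ex_e^2.$$

Since $\theta(0)\le0$ and $\theta_k(s)=-A$, integration yields

$$\int_0^s\sum_e\bar\mu_ex_e^2\,dt\le KA.\tag{17}$$

For positive $X_1,X_2$, we have $(X_1-X_2)\log(X_1/X_2)\ge(X_1-X_2)^2/(X_1+X_2)$. Apply this to the two terms of $J_e$, and note that $|\log(h_e'(x_e)/h_e'(-x_e))|\le K|x_e|$. With Young's inequality, we obtain

$$\Big(\sum_m\mu_m\log\mu_m\Big)'=\sum_eJ_e\log\frac{\mu_m}{\mu_{m'}}\ge c\sum_e\frac{J_e^2}{\bar\mu_e}-K\sum_e\bar\mu_ex_e^2.$$

The entries of $Q$ are bounded, so the mean distance from $k$ under $\mu(0)$ is at most $Ks\le K\Lambda$. Gibbs' inequality and quadratic growth give

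$$-\sum_m\mu_m(0)\log\mu_m(0)\le K+\log\sum_me^{-d(k,m)/\Lambda}\le K\log\Lambda.$$

The entropy at time $s$ is zero. Together with (17), this proves

$$\int_0^s\sum_e\frac{J_e^2}{\bar\mu_e}\,dt\le K(A+\log\Lambda).\tag{18}$$

Now let $\psi(t)=\theta((1+\eta)t)-\theta(t)$. Using uniform convexity and $1+\eta\ge1/2$,

$$
\begin{aligned}
(\mu^\top\psi)'&=\mu^\top\big[(1+\eta)H(\theta+\psi)-H(\theta)-Q\psi\big]\\
&\ge\eta\,\mu^\top H(\theta)+\sum_e\big[\eta J_e\nabla_e\psi+c\bar\mu_e(\nabla_e\psi)^2\big]\\
&\ge\eta\,\mu^\top H(\theta)-K\eta^2\sum_eJ_e^2/\bar\mu_e.
\end{aligned}
$$

We have $\psi(0)=0$ and $\psi_k(s)=A-A(l,k,(1+\eta)s)$. Integration and (18) give the asserted inequality with

$$I=-\int_0^s\mu^\top H(\theta)\,dt.$$

Finally, $\mu^\top H(\theta)=\sum_e[J_ex_e+O(\bar\mu_ex_e^2)]$, so (17) and (18) give $|I|\le K(A+\log\Lambda)$. ∎

### B. Proof of Lemma V.3

Here primes on $\Omega$ denote derivatives in $q$. Let $\chi$ be a smooth function on $\mathbb R^2$ that equals one on the unit disc and vanishes outside the disc of radius two. Put $\Psi(X,T)=X\chi(X,T)$ and $K_4=1+\sup|\Omega''|$. For $q\in[0,P]$, define

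$$\ell_q=a^{-2}e^{(P-q)/a},\qquad X_q=\frac{x+\Omega'(q)t}{\ell_q},\qquad T_q=\frac{K_4at}{\ell_q},$$

and set

$$\Theta(x,t)=\int_0^P\ell_q\Psi(X_q,T_q)\,dq.$$

The claims on size, support, second derivatives and $\Theta(x,0)$ follow from $a^{-2}\le\ell_q\le a^{-2}e^{P/a}$.

Fix $(x,t)\ne(0,0)$, and let $\varrho_q=(X_q^2+T_q^2)^{1/2}$. Then

$$\frac{\partial}{\partial q}\log\varrho_q=\frac1a+\frac{\Omega''(q)}{K_4a}\,\frac{X_qT_q}{X_q^2+T_q^2}\ge\frac1{2a}.$$

There is therefore $p\in[0,P]$ such that $\varrho_q\le1$ for $q<p$ and $\varrho_q\ge2$ for $q>p+2a$. At the origin, take $p=P$. Put

$$\zeta=\int_p^{\min\{p+2a,P\}}\Psi_X(X_q,T_q)\,dq=O(a).$$

Differentiation under the integral gives $\Theta_x=p+\zeta$ and

$$\Theta_t=\int_0^P\big[\Omega'(q)\Psi_X+K_4a\Psi_T\big]\,dq=\Omega(p)+\Omega'(p)\zeta+O(a^2).$$

For small $a$ we have $|\Theta_x|\le2P$, and Taylor's theorem gives $\Theta_t=\Omega(\Theta_x)+O(a^2)$. ∎
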